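# Robust Uniqueness Implies Global Convergence of Full-Step Sequential Convex Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sequential Convex Programming (SCP) and Sequential Convex Quadratic Programming (SCQP) share their local rate at regular solutions. Messerer and Diehl proposed, as a heuristic, that SCP is nevertheless the more robust method. We prove a sharp worst-case form of this claim. Fix a compact convex domain and any closed convex outer function, and consider a class of inner functions of curvature at most $t$ around a nominal affine map. If every problem in the class has exactly one global minimizer, then on the corresponding class with curvature $s<t/2$, full-step SCP converges to the global minimizer from every initial guess. The R-linear rate is at most $\sqrt{s/(t-s)}$. No constraint qualification, second order condition or smoothness of the outer function is assumed. The same holds if the convex members of the class are uniquely solvable and no member has a non-global strict local minimizer. Curvature is measured relative to an arbitrary smooth strongly convex function, and in this generality the factor $1/2$ is optimal. For SCQP the statement fails with every positive factor.**

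## I. Introduction

We study the behaviour of SCP far from a solution of the nonlinear program (NLP)

$$\min_{w\in W}\ \phi_0(F_0(w))\quad\text{s.t.}\quad \phi_i(F_i(w))\le 0,\ \ i=1,\dots,q,\qquad g(w)=0, \tag{1}$$

where the $\phi_i$ are convex and $W\subset\mathbb R^n$ is nonempty, compact and convex. Stacking the inner functions and writing the constraints as indicator functions gives

$$\min_{w\in W}\ \Phi(F(w)). \tag{2}$$

We allow any closed convex $\Phi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$, so nonsmooth objectives and conic constraints are included. Inner functions are always twice continuously differentiable near $W$.

SCP linearizes $F$ and solves the remaining convex problem. SCQP [4] instead solves a quadratic program whose Hessian $B$ collects the curvature of the $\phi_i$. Messerer and Diehl [1] showed that, at a regular solution, the local rate of both methods is the least $\alpha$ with

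$$-\alpha\widetilde B_*\preceq\widetilde E_*\preceq\alpha\widetilde B_*. \tag{3}$$

Here $\widetilde B_*$ and $\widetilde E_*$ are the retained and the neglected part of the reduced Hessian of the Lagrangian. They also argued heuristically that SCP should be more robust. In their experiment with random initial guesses, SCP solved about 99.5% of the instances, SCQP 92.7%, and the globalized solver IPOPT 96.9%. This raises a broader question: how much robustness can any method gain over plain SCP?

The inequalities (3) suggest where to look. They say that $1/\alpha$ is the largest factor by which the inner curvature can be scaled, with either sign, while the reduced Hessian stays positive semidefinite. We replace this local event by a global one, the loss of unique solvability, and show that it governs the global behaviour of SCP.

### A. Contribution and related work

In Section II we define classes $\mathcal F_t$ of inner functions with curvature at most $t$ around a nominal affine map. The main result, Theorem 2, states that full-step SCP solves every problem in $\mathcal F_s$ globally, from every point of $W$, provided that every problem in some $\mathcal F_t$ with $t>2s$ has exactly one solution. Thus a qualitative hypothesis yields a linear rate, and the bound on this rate does not depend on $\Phi$ or on the dimension.

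We give two alternative hypotheses. The first is the absence of non-global strict local minimizers, together with unique solvability of the convex members of the class. It shows that methods which stop at strict local minimizers tolerate at most twice as much curvature as full-step SCP. The second is a local regularity condition related to (3), required throughout the class. Theorem 3 shows that the factor two is optimal for general curvature measures and that SCQP admits no such result. All these comparisons concern the worst case over a class.

The local theory of SCP is developed in [1]–[3]. Semilocal theorems for convex-composite Gauss-Newton methods assume regularity of the inclusion $F(w)\in\arg\min\Phi$ [6], [7]. For least squares, convergence and uniqueness radii are computed in [8], and curvature conditions for well-posedness are given in [9]. Global results for general composite problems usually rely on proximal terms or acceptance tests and yield stationary points [10], [11]. For a given parametric problem, finitely many SCP iterations can be verified computationally [12]. To our knowledge, convergence of SCP has not previously been derived from unique solvability alone.

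Several ideas are borrowed. Reversing the sign of the curvature goes back to Bock's mirror problem [5], see also [2]. Lemma 2 is modelled on fixed point proofs that sets with unique nearest points are convex, see [13], and on Federer's theory of reach [14]. Measuring curvature against a convex function is the idea of relative smoothness [15], [16]. Our rate estimate adapts Ćirić's orbit diameter argument [17]. The principle that stability under perturbations can make a problem easy is due, in combinatorial optimization, to Bilu and Linial [18].

### B. Notation and Preliminaries

The Jacobian of $F$ is $J$, and $F^{\rm lin}(w;x):=F(x)+J(x)(w-x)$. We abbreviate the affine map $F^{\rm lin}(\cdot\,;x)$ by $A_x$. A minimizer is always required to have finite objective value. We write $\|\cdot\|$ for the Euclidean norm and $\|d\|_\Omega^2=d^\top\Omega d$. LICQ and KKT have their usual meaning.

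Fix a function $\omega$, twice continuously differentiable near $W$, with $\Omega(w):=\nabla^2\omega(w)\succ0$ on $W$. Its Bregman distance is

$$D(w,x):=\omega(w)-\omega^{\rm lin}(w;x),\qquad \bar D:=\max_{w,x\in W}D(w,x).$$

On $W\times W$, it is bounded above and below by positive multiples of $\|w-x\|^2$. The standard choice is $\omega=\frac12\|\cdot\|^2$.

Fix also a subspace $V\subset\mathbb R^m$ with a norm $|\cdot|$, and set $|u|=\infty$ for $u\notin V$. All nonlinearities and perturbations take values in $V$, so components that are known to be affine need not be perturbed. We say that $F$ has *curvature at most $s$* if

$$|F''(w)[d,d]|\le s\,d^\top\Omega(w)d\qquad\text{for all } w\in W,\ d\in\mathbb R^n.$$

Taylor's formula with integral remainder then gives

$$|F(w)-A_x(w)|\le sD(w,x)\qquad\text{for all } w,x\in W. \tag{4}$$

## II. Sequential Convex Programming

From $w_0\in W$, full-step SCP iterates $w_{k+1}=T(w_k)$, where

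$$T(x):=\arg\min_{w\in W}\Phi(A_x(w)),\qquad v(x):=\min_{w\in W}\Phi(A_x(w)). \tag{5}$$

The method does not use $\omega$, $V$ or any curvature bound. Its iterates may be infeasible for (2).

To quantify robustness, fix a nominal affine map $\bar A$. Let $\mathcal F_t$ be the set of inner functions $G$ with curvature at most $t$ and

$$|G^{\rm lin}(w;x)-\bar A(w)|\le 2t\bar D\qquad\text{for all } w,x\in W. \tag{6}$$

These classes are convex, contain $\bar A$, and grow with $t$. By (4), condition (6) is automatic if $G$ has curvature at most $t$ and its linearization at some point of $W$ is $\bar A$. We identify $G$ with the problem of minimizing $\Phi\circ G$ over $W$.

The analysis rests on the following property of a convex subproblem.

*Definition 1:* An affine map $A$ has *margin* $t>0$ if $\Phi\circ A$ has a minimizer $y$ on $W$ and

$$\Phi\big(A(w)+D(w,y)u\big)>\Phi(A(y))\qquad\text{for all } w\in W\setminus\{y\},\ |u|<t. \tag{7}$$

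Taking $u=0$ shows that $y$ is unique. A margin lets us compare two subproblems using only the order of their optimal values.

*Lemma 1:* Let $F$ have curvature at most $s$, and let every $A_x$, $x\in W$, have margin $t$. If $v(x')\le v(x)$, then $y=T(x)$ and $y'=T(x')$ satisfy

$$tD(y',y)\le|A_{x'}(y')-A_x(y')|\le s\big(D(y',x)+D(y',x')\big). \tag{8}$$

Moreover, $T$ is continuous and $v$ is lower semicontinuous.

*Proof:* Let $e=A_{x'}(y')-A_x(y')$. The second inequality follows from (4). If the first failed, then $y'\ne y$, and (7) with $u=e/D(y',y)$ would give
$$v(x')=\Phi(A_x(y')+e)>v(x),$$
a contradiction.

As $x'\to x$, the maps $A_{x'}-A_x$ take values in $V$ on $W$ and tend to zero uniformly there. Whichever of $v(x)$ and $v(x')$ is larger, the first inequality in (8) gives $T(x')\to T(x)$. Finally, $v(x)=\Phi(A_x(T(x)))$ and $\Phi$ is closed. ∎

## III. Uniqueness and Margins

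For an affine map $A$, a point $z\in W$ and $u\in V$, define the *bent problem*

$$\min_{w\in W}\ \Phi\big(A(w)+D(w,z)u\big). \tag{9}$$

It is in general nonconvex, and its inner function has linearization $A$ at $z$. The next lemma is the central step of the paper. Since $\Phi$ may contain constraints, unique minimizers need not depend continuously on the data. The proof obtains the continuity it needs from bends of the opposite sign.

*Lemma 2:* If (9) has exactly one global minimizer for every $z\in W$ and every $|u|\le t$, then $A$ has margin $t$.

*Proof:* Let $y$ be the minimizer for $u=0$. Fix $u$ with $|u|\le t$ and $\beta\in(0,1)$. On $W\times\mathbb R$ define

$$\psi(w,\tau):=\Phi(A(w)+\tau u),\qquad \Gamma_z(w,\tau):=\tau-\beta D(w,z).$$

The function $\psi$ is closed and convex. The bent problem with data $(z,\beta u)$ minimizes $\psi$ over the surface $\Gamma_z=0$. Denote its solution by $S(z)\in W$. It suffices to show $S(y)=y$, because uniqueness then gives (7) for $\beta u$.

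If $\psi(w,\tau)=\infty$ whenever $\tau>0$, then $y$ is the only feasible point for $z=y$, and we are done. So assume that $\psi$ is finite at some point with $\tau>0$.

*Step 1: $S$ is continuous at every $z$ with $S(z)\neq z$.* Put $a=S(z)$ and $p=(a,\beta D(a,z))$. The three-point identity
$$D(w,z)=D(w,a)+D(a,z)+(\nabla\omega(a)-\nabla\omega(z))^\top(w-a)$$
shows that the derivative of $\Gamma_z$ at $p$ in the direction $(w,\tau)-p$ is

$$\tau-\beta D(w,z)+\beta D(w,a). \tag{10}$$

The bent problems with data $(z,u)$ and $(a,-u)$ are feasible. Hence $\psi$ is finite at some points
$$p_+=(w_+,D(w_+,z)),\qquad p_-=(w_-,-D(w_-,a)).$$
For these points, (10) equals
$$(1-\beta)D(w_+,z)+\beta D(w_+,a)>0\quad\text{and}\quad -(1-\beta)D(w_-,a)-\beta D(w_-,z)<0.$$
Both inequalities are strict because $a\ne z$.

For each sufficiently small $\varepsilon>0$, the function $\Gamma_z$ therefore has opposite signs at the two points $p+\varepsilon(p_\pm-p)$. The same is true of $\Gamma_{z'}$ for $z'$ near $z$. So $\Gamma_{z'}$ vanishes somewhere on the segment between these points. On that segment, convexity gives
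$$\psi\le(1-\varepsilon)\psi(p)+\varepsilon\max\{\psi(p_+),\psi(p_-)\}.$$
Letting $z'\to z$ and then $\varepsilon\to0$, we obtain
$$\limsup_{z'\to z}\ \psi\big(S(z'),\beta D(S(z'),z')\big)\le\psi(p).$$
Since $\psi$ is closed, every cluster point of $S(z')$ solves the bent problem at $z$, and so equals $a$. Compactness of $W$ gives continuity.

*Step 2: $S$ has a fixed point.* Otherwise, by Step 1, $S$ would be a continuous map of $W$ into itself without a fixed point. This contradicts Brouwer's theorem.

*Step 3: The fixed point is $y$.* Suppose $S(z)=z\ne y$, and put $p=(z,0)$. Then $\psi(y,0)<\psi(p)<\infty$. Moving slightly from $(y,0)$ towards a point with $\tau>0$ and finite $\psi$, we find $p'=(w',\tau')$ with $\tau'>0$ and $\psi(p')<\psi(p)$.

By (10) with $a=z$, we have $\Gamma_z(p+\varepsilon(p'-p))>0$ for small $\varepsilon>0$. Also $\Gamma_z(y,0)<0$. At both points $\psi$ is smaller than $\psi(p)$. The segment between them thus contains a point with $\Gamma_z=0$ and $\psi<\psi(p)$. This contradicts $S(z)=z$. ∎

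To apply the lemma to a class, we use the following observation. Let $F\in\mathcal F_s$ with $2s<t$, and let $x\in W$. Suppose that the scalar function $P$ and its gradient vanish at some point of $W$, and that $0\preceq\nabla^2P\preceq c\,\Omega$ on $W$. Then

$$A_x+Pu\in\mathcal F_t\qquad\text{whenever } c|u|\le t. \tag{11}$$

The curvature bound is immediate. For (6), note that $P(w)$ and $P(w)-P^{\rm lin}(w;x')$ both lie in $[0,c\bar D]$. Hence $|P^{\rm lin}(w;x')u|\le t\bar D$, while $|A_x-\bar A|\le2s\bar D\le t\bar D$ on $W$.

A margin also follows from the absence of non-global local minimizers.

*Lemma 3:* Suppose that every affine member of $\mathcal F_t$ has exactly one minimizer, and that every strict local minimizer of every member is global. If $F\in\mathcal F_s$ with $2s<t$, then every $A_x$ has margin $t$.

*Proof:* Let $A=A_x$, which belongs to $\mathcal F_t$, and let $y$ be its minimizer. Take a smooth nondecreasing $\eta$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Define
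$$\chi(\tau):=\int_0^\tau\eta(\varepsilon\ln\sigma)\,d\sigma\quad(\tau>0),\qquad P:=\chi(D(\cdot,y)),$$
with $\chi(\tau)=0$ for $\tau\le0$. Then $P$ vanishes near $y$, and $P\to D(\cdot,y)$ on $W$ as $\varepsilon\to0$. We have $0\le\chi'\le1$, $0\le\tau\chi''(\tau)\le\varepsilon\max\eta'$, and $\|\nabla_wD(w,y)\|^2\le C D(w,y)$ on $W$ for a constant $C$. It follows that
$$0\preceq\nabla^2P\preceq(1+O(\varepsilon))\,\Omega\quad\text{on } W.$$

Fix $w\ne y$ and $|u|<t$, and put $u'=uD(w,y)/P(w)$. For small $\varepsilon$, (11) gives $A+Pu'\in\mathcal F_t$. This map agrees with $A$ near $y$. So $y$ is a strict local minimizer for it, and hence a global one. Comparing with $w$ proves (7) with $\ge$ in place of $>$.

Suppose that equality holds for some $w\ne y$ and $|u|<t$. By the inequality just proved, $(w,D(w,y))$ is a local minimizer on $W\times\mathbb R$ of the convex function $\psi(\xi,\tau)=\Phi(A(\xi)+\tau u)$. It is therefore a global minimizer, and so is $(y,0)$. Set
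$$\sigma:=\frac{D(w,y)}{D(w,y)+D(y,w)},\qquad \ell(\xi):=\sigma\big(D(\xi,y)-D(\xi,w)\big)+(1-\sigma)D(w,y).$$
The function $\ell$ is affine, with $\ell(y)=0$, $\ell(w)=D(w,y)$ and $-\bar D\le\ell\le\bar D$ on $W$. Thus $A+\ell u$ is an affine member of $\mathcal F_t$ with the two minimizers $y$ and $w$, a contradiction. ∎

For smooth NLPs, uniqueness follows from local conditions by a standard continuation argument. Suppose that the $\phi_i$ in (1) are twice continuously differentiable. Suppose also that $W$ is described by finitely many affine equations and twice continuously differentiable convex inequalities, which we count among the constraints.

Call a Fritz John point *regular* if it satisfies LICQ and the strong second order condition. The latter means that the Hessian of the Lagrangian is positive definite on the common nullspace of the gradients of the equalities and of the inequalities with positive multiplier. Under strict complementarity, it follows from $\widetilde B_*\succ0$ and (3) with $\alpha<1$.

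*Lemma 4:* In this setting, suppose that the nominal problem $\bar A$ is feasible and that every Fritz John point of every member of $\mathcal F_t$ is regular. Then every member has exactly one global minimizer.

*Proof:* For $G\in\mathcal F_t$, consider $G_\tau=\bar A+\tau(G-\bar A)\in\mathcal F_t$, $\tau\in[0,1]$. The pairs $(\tau,w)$ with $w$ a Fritz John point of $G_\tau$ form a compact set. By LICQ, these points are KKT points, and their multipliers are continuous on this set.

Robinson's theorem [19, Thms. 2.1 and 4.1] states that, under LICQ and the strong second order condition, a primal-dual KKT point has a neighborhood containing exactly one such point for each nearby parameter. With compactness, the number of KKT points is thus finite and locally constant in $\tau$.

For $\tau=0$ the problem is convex and feasible. Its KKT points form a nonempty convex set, so there is exactly one. Hence $G$ also has exactly one. The feasible set of $G$ is then nonempty and compact, so a global minimizer exists. Every global minimizer is a Fritz John point and must equal this KKT point. ∎

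## IV. Global Convergence Analysis

We first treat a single problem. For $0\le 2s<t$ define

$$\theta:=\frac st,\qquad r:=\sqrt{\frac{\theta}{1-\theta}}<1,\qquad \kappa(\theta):=\theta+\sqrt{\theta+\theta^2}.$$

*Theorem 1:* Let $F$ have curvature at most $s$, and let every $A_x$, $x\in W$, have margin $t>2s$. By Lemma 2, the latter holds if the bent problems (9) with $A=A_x$, $x,z\in W$ and $|u|\le t$ all have exactly one global minimizer. Then:

1. Problem (2) has exactly one global minimizer $w^*$. The SCP iterates are well defined and converge to $w^*$, uniformly in $w_0\in W$.
2. For every $w_0\in W$, we have $\limsup_k\|w_k-w^*\|^{1/k}\le r$.
3. If $\Omega$ is constant, then for all $k\ge0$,

$$\|w_k-w^*\|_\Omega\le\frac{r^k}{1-r}\,\|w_0-w^*\|_\Omega, \tag{12}$$

$$\|w_{k+1}-w^*\|_\Omega\le\kappa(\theta)\,\|w_k-w^*\|_\Omega. \tag{13}$$

*Proof:* 1) By Lemma 1, $T$ is continuous. The sets $X_k=T^k(W)$ are therefore nonempty, compact and nested. Let $X$ be their intersection. Clearly $T(X)\subset X$. For $y\in X$, the sets $T^{-1}(y)\cap X_k$ are also nonempty, compact and nested, so $y\in T(X)$. Hence $T(X)=X$.

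Choose $x'\in X$ that minimizes $v$ over $X$, which is possible by lower semicontinuity. Put $y'=T(x')$ and $\Delta=\max_{x\in X}D(y',x)$. By the choice of $x'$, inequality (8) applies to every $x\in X$ and gives
$$D(y',T(x))\le2\theta\Delta.$$
Since $T(X)=X$, we obtain $\Delta\le2\theta\Delta$, and so $\Delta=0$. Thus $X$ consists of a single fixed point $w^*$. The compact sets $X_k$ shrink to this point, which proves uniform convergence.

For $w\ne w^*$, (4) gives $F(w)=A_{w^*}(w)+D(w,w^*)u$ with $|u|\le s<t$. By (7), $\Phi(F(w))>\Phi(F(w^*))$.

2) Let $O_k=\{w^*,w_k,w_{k+1},\dots\}$ and $\Delta_k=\sup_{a,b\in O_k}D(a,b)$. Let $\gamma_k\ge1$ be the least number with $D(a,b)\le\gamma_kD(b,a)$ for all $a,b\in O_k$. Since $O_k$ shrinks to $w^*$ and $\Omega$ is continuous and positive definite, $\gamma_k\to1$.

Two distinct points of $O_{k+1}$ are the images of two distinct points $x,x'\in O_k$. At least one of $x,x'$ lies in $O_{k+1}$. Label them so that $v(x')\le v(x)$. Then (8) gives
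$$D(T(x'),T(x))\le\theta(\Delta_k+\Delta_{k+1}).$$
Allowing for the other order of the arguments of $D$, we obtain

$$\Delta_{k+1}\le\gamma_k\theta(\Delta_k+\Delta_{k+1}). \tag{14}$$

Hence $\limsup_k\Delta_k^{1/k}\le\theta/(1-\theta)=r^2$, and the claim follows.

3) Now $D(a,b)=\frac12\|a-b\|_\Omega^2$ and $\gamma_k=1$. So (14) gives $\operatorname{diam}O_{k+1}\le r\operatorname{diam}O_k$ in this norm. Together with
$$\operatorname{diam}O_0\le\|w_0-w^*\|_\Omega+\operatorname{diam}O_1,$$
this proves (12).

Put $a=\|w_k-w^*\|_\Omega$ and $b=\|w_{k+1}-w^*\|_\Omega$. Polarization and scaling give $|F''(w)[d,e]|\le s\|d\|_\Omega\|e\|_\Omega$, so
$$|(J(w_k)-J(w^*))d|\le sa\|d\|_\Omega.$$
By (4), $|A_{w_k}-A_{w^*}|$ is at most $sa^2/2$ at $w^*$. It is therefore at most $s(a^2/2+ab)$ at $w_{k+1}$. Whichever of $v(w_k)$ and $v(w^*)$ is larger, the first inequality in (8) yields $b^2\le\theta(a^2+2ab)$. This is (13). ∎

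We can now state the main result.

*Theorem 2:* Let $t>0$, and assume one of the following.

- **(U)** Every member of $\mathcal F_t$ has exactly one global minimizer.
- **(L)** Every affine member of $\mathcal F_t$ has exactly one minimizer, and every strict local minimizer of every member is global.
- **(R)** The problem is a smooth NLP as in Lemma 4, the nominal problem is feasible, and every Fritz John point of every member of $\mathcal F_t$ is regular.

Then for every $s<t/2$ and every $F\in\mathcal F_s$, full-step SCP converges from every $w_0\in W$ to the unique global minimizer, and all conclusions of Theorem 1 hold.

*Proof:* By (11) with $P=D(\cdot,z)$, the bent problems of every $A_x$ with $|u|\le t$ belong to $\mathcal F_t$. Under (U), Lemma 2 therefore gives the margin $t$. Under (L) it is given by Lemma 3. Finally, (R) implies (U) by Lemma 4. ∎

*Corollary 1:* Suppose that the affine members of $\mathcal F_t$ are uniquely solvable. Consider any method that remains at a strict local minimizer when started there. If it converges to a global minimizer for every member of $\mathcal F_t$ and every initial guess in $W$, then full-step SCP does the same on $\mathcal F_s$ for every $s<t/2$.

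*Proof:* The existence of such a method implies (L). ∎

The competing method may use line searches, trust regions, memory or exact Hessians.

## V. Further Considerations

We now examine the constants and compare with SCQP. Hypothesis (U) holds for every $t<1$ in each example below, so $\theta=s/t$ can be taken arbitrarily close to $s$.

*Theorem 3:* For each of the following statements, there are data $W,\Phi,\omega,V,\bar A$ for which it is true and for which (U) holds for all $t<1$.

1. Given $s\in(1/2,1)$, SCP cycles on some $F\in\mathcal F_s$. The data are real analytic, and (L) and (R) also hold for all $t<1$.
2. Given $s\in(0,1/2)$ and $0<b<\kappa(s)$, one SCP step on some $F\in\mathcal F_s$ multiplies the distance to $w^*$ by $b$. Here $n=1$ and $\Omega=1$.
3. Given $s\in(0,1/2)$, $0<z<\sqrt s$ and $N\in\mathbb N$, some $F\in\mathcal F_s$ has $w^*=0$ and SCP iterates $w_k=z^k$ for $k\le N$. Again $n=1$ and $\Omega=1$.
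4. Full-step SCQP cycles on the nominal problem $\bar A\in\mathcal F_0$, although (L) and (R) also hold for all $t<1$.

Thus the factor $1/2$ in Theorem 2 and the factor $\kappa$ in (13) are optimal. The best possible base in a uniform bound such as (12) lies between $\sqrt\theta$ and $\sqrt{\theta/(1-\theta)}$.

*Proof:* In all cases $F(w)=(w,h(w))$ with scalar $h$, the space $V=\{0\}\times\mathbb R$ carries the absolute value, and $\bar A$ is a linearization of $F$ at a point of $W$. On $W$, the members of $\mathcal F_t$ have the form $(w,\tilde h(w))$ with $-t\Omega\preceq\nabla^2\tilde h\preceq t\Omega$. For each $\Phi$ below and $t<1$, their objectives are finite maxima of strictly convex functions. This gives (U) and (L). In cases 1 and 4 the objective has a positive definite Hessian and $W$ is a simplex or an interval, which gives (R).

1) Choose $N\ge3$ and $\beta\in(0,s)$ with $\beta+\dots+\beta^{N-1}=1$. This is possible because $s>1/2$. With indices modulo $N$, set
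$$a_1=1/\beta,\qquad b_j=1+\beta+\dots+\beta^{N-1-j}\quad(2\le j\le N-1),$$
and let all other $a_j,b_j$ be zero. Define
$$c_j:=a_{j-1}+b_{j-1}+s(a_j-b_j).$$
We have $a_1=1+\beta b_2$, $b_{j-1}=1+\beta b_j$ for $3\le j\le N-1$, and $b_{N-1}=1$. Hence $c_1=s/\beta>1$, while $c_j\le1$ for $j\ne1$. Now add a small positive number to every $a_j$ and $b_j$ with $j\ne0$, so that $c_1$ remains the unique largest of the $c_j$.

Let $W$ be the unit simplex in $\mathbb R^N$, with vertices $e_k$. Put
$$\omega_a(w):=\varepsilon\ln\sum_k\exp\Big(-\frac1\varepsilon\sum_ia_{i-k}w_i\Big)+\varepsilon\|w\|^2,$$
and define $\omega_b$ in the same way. Both have positive definite Hessians. Take
$$\omega=\omega_a+\omega_b,\qquad h=s(\omega_a-\omega_b),\qquad \Phi(w,\tau)=\omega(w)+\tau.$$
Then $F\in\mathcal F_s$. Since $a_0=b_0=0$ and all other coefficients are positive,
$$\partial_i\omega_a(e_k)\to-a_{i-k},\qquad \partial_i\omega_b(e_k)\to-b_{i-k}\qquad(\varepsilon\to0).$$
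Up to a constant, the subproblem at $e_k$ has objective $\omega(w)+\nabla h(e_k)^\top w$. Its $i$-th partial derivative at $e_{k+1}$ tends to $-c_{i-k}$, which is strictly smallest for $i=k+1$. For small $\varepsilon$, the vertex $e_{k+1}$ is therefore optimal. Thus $T(e_k)=e_{k+1}$ for all $k$.

2) Take $W=[-2,2]$, $h(w)=sw^2/2$ and
$$\Phi(w,\tau)=\max\big\{w^2/2+\tau,\ \varepsilon((w+b)^2-16)\big\}.$$
The second term is negative on $W$, so $w^*=0$. In the subproblem at $x=1$, the first term has the value $(b^2-2sb-s)/2<0$ at $w=-b$. For small $\varepsilon$ the second term is thus the larger one at its own minimizer $-b$. Hence $T(1)=-b$.

3) Take $W=[-1,1]$, $h(w)=-sw^2/2$, $x_k=z^k$ and $x_\infty=x_{\infty+1}=0$. For $k\in I:=\{0,\dots,N-1,\infty\}$ put
$$Q_k(w,\tau):=\tfrac12(w-x_{k+1})^2+\tau-h^{\rm lin}(w;x_k),\qquad p_k:=A_{x_k}(x_{k+1}).$$
Then $Q_k(p_k)=0$. For $j>k$, using $x_k>x_j\ge x_{j+1}$,
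$$\begin{aligned}2Q_k(p_j)&=(x_{j+1}-x_{k+1})^2+s(x_{j+1}-x_j)^2-s(x_{j+1}-x_k)^2\\&\le(z^2-s)(x_k-x_j)^2<0.\end{aligned}$$

Set $v_\infty=0$ and $m_\infty=1$. For $k=N-1,\dots,0$, first choose $v_k$ with $v_k\ge v_j+m_jQ_j(p_k)$ for all $j>k$ in $I$. Then choose $m_k>0$ so large that $v_k+m_kQ_k(p_j)\le v_j$ for all these $j$.

The function $\Phi=\max_{k\in I}(v_k+m_kQ_k)$ now satisfies $\Phi(p_k)=v_k$ and
$$\Phi(A_{x_k}(w))\ge v_k+\tfrac12m_k(w-x_{k+1})^2.$$
Thus $T(x_k)=x_{k+1}$ for all $k\in I$. In particular $T(0)=0$, so $w^*=0$ by Theorem 2.

4) We use the classical example for the failure of Newton's method. Take $W=[-2,2]$, $\omega(w)=\sqrt{1+w^2}$, $\Phi(w,\tau)=\omega(w)+\tau$ and $h=0$. SCQP maps $w$ to the projection of $-w^3$ onto $W$, so it cycles between $1$ and $-1$. ∎

The restriction to worst cases is necessary, since the heuristic of [1] can fail on an individual problem. Take $W=[-2,2]$, $\Phi(w,\tau)=w^2/2+w^4/4+\tau$ and $F(w)=(w,w^4/2)$. SCQP maps every $w$ to
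$$w-\frac{w+3w^3}{1+3w^2}=0,$$
which is the solution. SCP started at $w_0=1$ solves $w_{k+1}+w_{k+1}^3=-2w_k^3$ and cycles between $1$ and $-1$.

The ratio $\theta$ also bounds the local rate in (3). Suppose that $w^*$ in Theorem 1 satisfies the assumptions of [1, Thm. 1]. By (4) and (7), $w^*$ remains optimal for the inner function $A_{w^*}+c(F-A_{w^*})$ whenever $-1<c\theta<1$. The second order necessary condition gives $\widetilde B_*+c\widetilde E_*\succeq0$ for these $c$, and so $\alpha\le\theta$.

Two limitations remain. The cycle in Theorem 3 uses a nonconstant $\Omega$, and we do not determine the optimal threshold for constant $\Omega$. Also, one function $\omega$ bounds the curvature of all components, so the results do not exploit sparsity or causality of the inner function.

## VI. Illustrative Example

Consider a control problem with an energy budget. Let $w$ collect the controls over the horizon, let $W=\{w:\|w\|\le R\}$ with $R>0$, and let $F(w)$ be the terminal state. The function $\Phi$ is any closed convex terminal cost and may include hard terminal constraints. We take $\omega=\frac12\|\cdot\|^2$ and $V=\mathbb R^m$ with the Euclidean norm.

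Assume that $F$ has curvature at most $L$, and that the linearized systems are uniformly controllable:
$$\|J(x)^\top\lambda\|\ge\nu\|\lambda\|\qquad\text{for all } x\in W,\ \lambda\in\mathbb R^m,$$
with $\nu>0$. Assume also that $\inf\Phi<v(x)<\infty$ for all $x\in W$. This says that the subproblems are feasible and that the budget is binding.

Here the margin can be computed directly. Fix $x\in W$, and let $y$ solve the subproblem. The nonempty convex set $\{\Phi<v(x)\}$ is disjoint from $A_x(W)$, and its closure contains $\{\Phi\le v(x)\}$. Separation gives a unit vector $\lambda$ with

$$\lambda^\top p\le\lambda^\top A_x(w)\qquad\text{whenever } \Phi(p)\le v(x),\ w\in W. \tag{15}$$

Taking $p=A_x(y)$ shows that $y=-RJ(x)^\top\lambda/\|J(x)^\top\lambda\|$. Therefore
$$\lambda^\top\big(A_x(w)-A_x(y)\big)=\frac{\|J(x)^\top\lambda\|}{R}\,(R^2-y^\top w)\ge\frac\nu R\,D(w,y).$$
For $w\ne y$ and $\|u\|<\nu/R$, the point $p=A_x(w)+D(w,y)u$ thus satisfies $\lambda^\top p>\lambda^\top A_x(y)$. By (15), $\Phi(p)>v(x)$. So every $A_x$ has margin $\nu/R$.

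By Theorem 1, SCP finds the global minimizer from every $w_0\in W$ whenever $2LR<\nu$. For instance, if $LR\le\nu/5$, then
$$\|w_k-w^*\|\le2^{1-k}\|w_0-w^*\|.$$
This bound is the same for all terminal costs and terminal constraints that meet the assumptions above. A condition of the form $2LR<\nu$ is known to make the reachable set $F(W)$ convex [20]. Here it also guarantees that undamped SCP solves the problem.

## VII. Conclusions

On a compact convex domain, unique solvability throughout a class $\mathcal F_t$ forces full-step SCP to converge globally and linearly on $\mathcal F_s$ for every $s<t/2$. This holds for every closed convex outer function, and the factor $1/2$ is optimal when general curvature measures are allowed. SCQP has no guarantee of this kind, despite having the same local rate at regular solutions. The robustness heuristic of [1] is therefore true, up to a factor of two, for the worst case over such classes, although it can fail for individual problems.
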